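\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Normal Multipliers for Hydro-Electric Cascades with Uncontrolled Spillways, Constant Inflows and a Positive Price of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Pinho, Ferreira and Smirnov recently proved a maximum principle for the periodic operation of a cascade of hydro-electric plants whose reservoirs spill only when full. Their theorem allows the multiplier of the profit to vanish, and it may hold for every admissible process. We prove that this multiplier can be taken equal to one whenever the inflows are constant, the heads are positive and the price is a positive function of bounded variation. No constraint qualification and no regularity of the optimal control are needed, and local optimality suffices. Two examples show that the conclusion fails if either the price or the inflows are merely bounded. It holds for all bounded prices and inflows if some admissible setting of the turbines drains no reservoir.
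\end{abstract}

\section{Introduction}

In the optimal control of a cascade of hydro-electric plants, the adjoint variables are read as the marginal values of the stored water. This reading requires the maximum principle to hold in normal form, that is, with a positive multiplier $\lambda$ of the profit. If $\lambda=0$, the price of energy disappears from the necessary conditions.

For cascades with uncontrolled spillways, necessary conditions were obtained by de Pinho, Ferreira and Smirnov \cite[Theorem 4]{PFS}, by the exponential penalty method that they had introduced for sweeping processes \cite{PFS0}. Their theorem concerns global maximizers and gives only $\lambda\geq0$. As we explain in Sec.~4, every admissible process in which some reservoir is initially full satisfies it with $\lambda=0$. Degeneracy of this kind is familiar in state constrained control \cite{FV}.

Normality under state constraints is usually derived from an inward pointing condition, see \cite{BF,FF,BKV}. These results treat Lipschitz dynamics and do not cover spillways. The standard argument, which rules out multipliers with $\lambda=0$, is not available either: such multipliers can exist at an optimal process even for constant inflows and a positive step price (Sec.~4). Related necessary conditions are known for sweeping processes with state constraints \cite{KP} or joint endpoint constraints \cite{CZ}, and for the scalar stop operator \cite{BC}. There the reaction of the boundary is normal to it, whereas a spill is oblique, since it fills the next reservoir. Multipliers without a Slater condition are known for continuous linear programs with constant coefficients \cite{SW}, but those programs are convex and the spillway condition is not.

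Here we prove that normal multipliers exist for every cascade with constant inflows, as in \cite{PFS}, provided that the heads are positive and the price is positive and of bounded variation. Nothing is assumed about the sizes of the turbines or about the sets of times at which the reservoirs are full or empty. We show by examples that neither the constancy of the inflows nor the bounded variation of the price can be omitted. A simpler argument gives normality for bounded inflows and bounded prices of any sign when some setting of the turbines drains no reservoir. In all cases we strengthen the nontriviality condition of \cite{PFS}, add a sign condition, and require only local optimality.

The exponential penalties, and the estimate of the variation of the adjoint arc by induction along the cascade, are adapted from \cite{PFS}. We also use the graph completion technique of impulsive control \cite{BR}. The new ingredient is an inequality satisfied by limits of penalized extremals with $\lambda\to0$. Roughly, when the value of water in a reservoir is falling, the current inflow is at most the mean inflow over any preceding interval on which that value has not risen.

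Sec.~2 states the problem and Sec.~3 describes its approximation. Sec.~4 contains the main theorem and the examples, and Sec.~5 concludes. The lemmas and the theorem are proved in the Appendix.

\section{Notation and problem statement}

\subsection{Notation}

Inequalities between vectors are componentwise, $B^*$ is the transpose of a matrix $B$, and $x^{\pm}=\max\{\pm x,0\}$. Functions on $[0,T]$ are extended periodically and regarded as functions on the circle $\T=\R/T\mathbb{Z}$. The space $BV(\T,\R^n)$ consists of the right-continuous periodic functions with bounded variation over a period. The letter $K$ denotes positive constants, which may change from line to line and never depend on the penalty parameter $\gamma$. We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

\subsection{Problem statement}

There are $n$ reservoirs. Reservoir $i$ discharges into reservoir $\sigma(i)>i$ or out of the system. In the latter case we put $\sigma(i)=0$, and all quantities with index $0$ are zero. Let $J(i)=\{j:\sigma(j)=i\}$ and define the invertible matrix $B$ by
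$$
(Bw)_i=w_i-\sum_{j\in J(i)}w_j,\qquad\text{so that}\qquad (B^*p)_i=p_i-p_{\sigma(i)} .
$$
The volumes $V$ are absolutely continuous, and the turbined or pumped flows $u$ and the spills $s$ are essentially bounded. The problem is
\begin{align}
&\Pi(u,V)=\int_0^T c(t)\langle u,G(V)\rangle\,dt\to\max,\label{P1}\\
&\dot V=A(t)-B(u+s),\qquad V(0)=V(T),\label{P2}\\
&u\in U=[u^m,u^M],\qquad V\in[V^m,V^M],\label{P3}\\
&s_i\geq0,\qquad s_i(V_i-V_i^M)=0,\qquad i=1,\ldots,n.\label{P4}
\end{align}
Throughout, the price $c$ and the inflows $A$ are bounded and measurable, the vector of heads $G:\R^n\to\R^n$ is of class $C^1$, $u_i^m\leq u_i^M$, and $V_i^m<V_i^M$. The model of \cite{PFS} is the case of constant $A$ and
\begin{equation}\label{head}
G(V)=B^*(S^{-1}V+h),
\end{equation}
where $S$ is the diagonal matrix of base areas and $h$ is the vector of elevations.

A process satisfying \eqref{P2} -- \eqref{P4} is admissible. An admissible process $(\hat u,\hat V,\hat s)$ is \emph{locally optimal} if, for some $\delta>0$, it maximizes $\Pi$ among the admissible processes with $\|V-\hat V\|_\infty\leq\delta$. We shall prove normality under either of the following hypotheses.
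\begin{itemize}
\item[(H1)] $A$ is constant, $c$ is positive and of bounded variation, and $G_i(\hat V(t))>0$ for all $i$ and $t$.
\item[(H2)] There is a measurable $u^0(t)\in U$ with $A(t)-Bu^0(t)\geq0$ a.e.
\end{itemize}
Hypothesis (H2) is a weak inward pointing condition. It holds if $A\geq0$ and $0\in U$, but it fails when a compulsory release can be met only with the help of upstream spills. Hypothesis (H1) places no restriction on the constraints.

\section{Preliminary results}

Fix a locally optimal process $(\hat u,\hat V,\hat s)$ and its radius $\delta$. For large $\gamma$ put
$$
\epsilon=\gamma^{-1/2},\qquad \gamma_i=\gamma^{\,n+1-i}.
$$

\subsection*{Approximating system}

Consider the system
\begin{equation}\label{AS}
\begin{aligned}
&\dot V=A-B(u+s),\qquad s_i=e^{\gamma_i(V_i-V_i^M)},\\
&u_i\in[u_i^m-\epsilon,u_i^M],\qquad V(0)=V(T).
\end{aligned}
\end{equation}
Its penalties are steeper upstream than downstream, which is the reverse of the order in \cite{PFS}. As a result, the adjoint variable of a reservoir hardly moves during a boundary layer of the reservoir above it. Enlarging the control set allows us to keep the periodicity condition exact.

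\begin{lemma}\label{lem1}
All solutions of \eqref{AS} satisfy $s_i\leq K$. For large $\gamma$ there is a solution $(\tilde u,\tilde V)$ with $|\tilde u_i-\hat u_i|\leq\epsilon$ and $\|\tilde V-\hat V\|_\infty\leq K\gamma^{-1}\ln\gamma$.
\end{lemma}

\subsection*{Approximating problem}

Let $\omega=0$ if (H1) holds, and $\omega=1$ otherwise. Problem $({\cal P}_\gamma)$ is to maximize
$$
\Pi_\gamma=\Pi(u,V)-\int_0^T\Big(\frac12|V-\hat V|^2+\frac\omega2|u-\hat u|^2+\sum_{i=1}^n e^{\gamma_i(V_i^m-\epsilon-V_i)}\Big)dt
$$
subject to \eqref{AS} and $\|V-\hat V\|_\infty\leq\delta$.

\begin{lemma}\label{lem2}
For large $\gamma$, problem $({\cal P}_\gamma)$ has a solution $(u^\gamma,V^\gamma,s^\gamma)$. As $\gamma\to\infty$, we have $V^\gamma\to\hat V$ uniformly, $(u^\gamma,s^\gamma)\to(\hat u,\hat s)$ weakly-* in $L_\infty$, and $\omega(u^\gamma-\hat u)\to0$ in $L_2$.
\end{lemma}

The next lemma describes the multipliers of these solutions. We omit the index $\gamma$.

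\begin{lemma}\label{lem3}
For large $\gamma$ there are $\lambda>0$ and a periodic Lipschitz function $p$ with the following properties. Put $q=B^*p$, $f=cG'(V)^*u-(V-\hat V)$ and
\begin{gather*}
X_i=s_iq_i,\qquad P_i=\lambda e^{\gamma_i(V_i^m-\epsilon-V_i)},\\
a_i=\gamma_iX_i^+,\qquad b_i=\gamma_iX_i^-,\qquad \nu_i=\gamma_iP_i .
\end{gather*}
Then
\begin{equation}\label{adj}
\dot p_i=a_i-b_i-\nu_i-\lambda f_i,\qquad \lambda+\sum_{i=1}^n\int_0^T\nu_i\,dt=1,
\end{equation}
and, for a.e. $t$, the value $u_i(t)$ solves
\begin{equation}\label{max}
(\lambda cG_i(V)-q_i)v-\tfrac12\lambda\omega(v-\hat u_i)^2\to\max,\qquad v\in[u_i^m-\epsilon,u_i^M].
\end{equation}
Moreover,
\begin{gather}
a_i\leq\frac{d}{dt}q_i^++\nu_i+a_{\sigma(i)}+K\lambda\quad\text{a.e.},\label{E1}\\
\int_0^T(a_i+b_i)\,dt+\|p\|_\infty+\|X_i\|_\infty+\|P_i\|_\infty\leq K,\label{E2}\\
\int_0^T(|X_i|+P_i)(1+|\dot p_{\sigma(i)}|)\,dt\leq K/\gamma.\label{E3}
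\end{gather}
\end{lemma}

The main step of the paper is the following.

\begin{lemma}\label{lem4}
If {\rm(H1)} or {\rm(H2)} holds, then the multipliers $\lambda=\lambda^\gamma$ of Lemma \ref{lem3} satisfy $\liminf_{\gamma\to\infty}\lambda^\gamma>0$.
\end{lemma}

\section{Necessary conditions of optimality}

\begin{theorem}\label{main}
Let $(\hat u,\hat V,\hat s)$ be a locally optimal process for \eqref{P1} -- \eqref{P4}. Then there are $\lambda\geq0$, $p\in BV(\T,\R^n)$, finite signed measures $\xi_i$ and finite nonnegative measures $\mu_i$ on $\T$ such that, with $q_i=p_i-p_{\sigma(i)}$,
\begin{itemize}
\item[\rm(a)] $dp=d\xi-d\mu-\lambda c\,G'(\hat V)^*\hat u\,dt$;
\item[\rm(b)] $(\hat V_i-V_i^M)\,d\xi_i=0$ and $(\hat V_i-V_i^m)\,d\mu_i=0$;
\item[\rm(c)] $\hat s_iq_i=0$ a.e.;
\item[\rm(d)] $\hat u(t)$ maximizes $\langle\lambda c(t)G(\hat V(t))-q(t),v\rangle$ over $v\in U$, for a.e. $t$;
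\item[\rm(e)] $q_i\,d\xi_i\geq0$ outside a countable set;
\item[\rm(f)] $\lambda+\sum_{i}\mu_i(\T)=1$.
\end{itemize}
If {\rm(H1)} or {\rm(H2)} holds, the multipliers can be chosen with $\lambda>0$. After rescaling, {\rm(a)} -- {\rm(e)} then hold with $\lambda=1$.
\end{theorem}

For the heads \eqref{head} we have $G'(V)^*u=S^{-1}Bu$, and (a) -- (d) are the conditions of \cite[Theorem 4]{PFS}. The nontriviality condition there is $\lambda+|p(T)|+\sum_i\mu_i(\T)=1$, which follows from (f) by scaling.

The difference already matters in the two-plant example of \cite{PFS}, where every admissible process has $V_1\equiv V_1^M$. Take $\lambda=0$, $\mu=0$, $p=0$ on $]0,T[$ and $p(0)=p(T)=(1,0)$, and let $\xi_1$ carry the two jumps. These multipliers satisfy \cite[Theorem 4]{PFS} for every admissible process, and the same construction works whenever a reservoir is full at $t=0$. Condition (f) excludes them. That example satisfies both (H1) and (H2), so Theorem \ref{main} gives $\lambda=1$ directly.

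The two examples below show that (H1) cannot be relaxed to bounded inflows or to bounded prices. In both, $\chi$ is the indicator function of $\bigcup_{k\geq1}\,]4^{-k},2\cdot4^{-k}[$.

\subsection*{Example 1: a variable inflow}

Let $n=2$, $\sigma(1)=2$, $T=3$, $c=1$, $V_i\in[0,3/2]$ and $U=[0,2]\times\{3\}$, with any positive heads. Let
$$
A=(1+2\chi,\,2-2\chi)\ \text{on }]0,1[,\qquad A=0\ \text{on }]1,2[,\qquad A=(3,3)\ \text{on }]2,3[.
$$
Starting from full reservoirs, the control $u_1=\min\{A_1,2\}$ on $]0,1[$, $u_1=3/2$ on $]1,3[$ is admissible. By weak-* compactness, a global maximizer exists.

The total inflow is $9$, so every admissible process has $s_2=0$. Thus $V_1+V_2$ is constant on $[0,1]$ and drops by $3$ on $[1,2]$. Hence both reservoirs are full on $[0,1]$, and optimality gives $\hat u_1=\min\{A_1,2\}$ there. By (c) and (d),
$$
q_1=\lambda G_1(V^M)(1-\chi)\quad\text{a.e. on }[0,1].
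$$
Since $q_1$ has bounded variation, $\lambda=0$.

\subsection*{Example 2: a price of unbounded variation}

Take four plants in series, $\sigma(i)=i+1$ for $i\leq3$, with the heads \eqref{head} and
\begin{gather*}
T=6,\qquad A=(1,0,0,0),\qquad S=I,\qquad h=(h_1,7,4,1),\\
V^m=0,\qquad V^M=(6,4,2,2),\qquad U=[-1,3]\times\{0\}\times[-4,4]\times\{1\}.
\end{gather*}
Here $h_1$ is large, so all heads are positive. The price is
$$
c(t)=1+\chi(t)\ \text{on }]0,3[,\qquad c(t)=4+\chi(4-t)\ \text{on }]3,6[.
$$

Write $W=V_3+V_4$. Let $\hat V(0)=(0,4,2,2)$, $\hat u_1=-1$ on $]0,3[$ and $\hat u_1=3$ on $]3,6[$. The only spill is $\hat s_2=3$ on $]4,6[$. On $[0,4]$ we have $\hat V_2=4-\min\{t,3(4-t)\}$ and $\hat W=4-t$, and on $[4,6]$ we have $\hat W=2(t-4)$. Put $\hat V_3=\min\{\hat W,2\}$ on $[4,6]$ and at the upward jumps of $c$ in $]0,4[$. Put $\hat V_4=\min\{\hat W,2\}$ at the downward jumps, and interpolate linearly between consecutive jumps. This defines an admissible process with $-1\leq\hat u_3\leq3$.

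Since $\hat u_3$ is interior to $[-4,4]$, condition (d) gives $q_3=\lambda cG_3(\hat V)$ a.e. The function $G_3(\hat V)\geq1$ is Lipschitz and $q_3$ has bounded variation, so $\lambda=0$. It remains to show that the process is globally optimal for large $h_1$. The constants below do not depend on $h_1$.

Let $(u,V,s)$ be admissible and let $\rho>\rho_0:=\|u_1-\hat u_1\|_{L_1}$. Each $w_i=u_i+s_i$ has mean value $1$. Hence $s_4=0$, reservoir $2$ is full at some time, and $\|w_1-\hat u_1\|_{L_1}\leq2\rho$. The function $V_1-\hat V_1$ vanishes somewhere, because $\hat V_1$ attains both bounds, and the same is true of $W-\hat W$. The sum $V_1+V_2+W$ is constant, and Skorokhod's formula gives $V_2(t)=4+\min_{t-6\leq\tau\leq t}\int_\tau^tw_1$. Therefore
$$
|V_1-\hat V_1|\leq2\rho,\qquad |V_2-\hat V_2|\leq2\rho,\qquad |W-\hat W|\leq8\rho .
$$
Also $\int c(\hat u_1-u_1)=\int(c-3)(\hat u_1-u_1)+3\int s_1\geq\rho_0$. So the gain of plant $1$ over the reference process is at most $K\rho-(h_1-7)\rho_0$.

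We claim that plants $3$ and $4$ together gain at most $K\rho$. Their profits are bounded, so we may assume $\rho\leq1/100$. Put $\ell_i=h_i+V_i$ and $E=(\ell_3^2+\ell_4^2)/2$. Their joint production satisfies
\begin{equation}\label{prod}
u_3(\ell_3-\ell_4)+\ell_4\leq\ell_3s_2-\dot E,
\end{equation}
with equality for the reference process. Choose $\tau=3\cdot4^{-N}\in[10\rho,40\rho]$ with $N$ an integer. At the times $\tau$, $4-\tau$, $4$ and $6$, reservoirs $3$ and $4$ are both within $K\rho$ of being full or both within $K\rho$ of being empty. So $|E-\hat E|\leq K\rho$ at these times.

The intervals $[0,\tau]$ and $[4-\tau,4]$ contribute at most $K\rho$ to the gain. On $[4,6]$ the price is constant and $\ell_3s_2\leq(4+\min\{W,2\})(\dot W+1)$, with equality for the reference process. The integral of the right side is Lipschitz in $W$ for the uniform norm, so this interval also contributes at most $K\rho$.

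On $[\tau,4-\tau]$ we have $V_2<4$. Hence $s_2=0$ and $W=\hat W+\eta$ with a constant $|\eta|\leq8\rho$. Multiply \eqref{prod} by $c$ and integrate by parts. The gain on this interval is at most $K\rho+F(\eta)-F(0)$, where
$$
F(\eta)=\sum_{\Delta c(t)>0}E_{\max}(\hat W(t)+\eta)\Delta c(t)+\sum_{\Delta c(t)<0}E_{\min}(\hat W(t)+\eta)\Delta c(t).
$$
The sums run over the jumps of $c$ in $[\tau,4-\tau]$. Here $E_{\max}(W)$ and $E_{\min}(W)$ are the extreme values of $E$ for given $W$, attained by filling first reservoir $3$ or first reservoir $4$, respectively. Thus
$$
(E_{\max}',E_{\min}')=
\begin{cases}(W+4,\,W+1),&W<2,\\ (W-1,\,W+2),&W>2.\end{cases}
$$
For each $k<N$, the $k$-th pulse of $c$ near $t=0$ contributes $-3+4^{-k}$ to $F'$, and the $k$-th pulse near $t=4$ contributes $3+4^{-k}$. The jump at $t=3$ contributes $3(5+\eta)$. Hence $|F'|\leq K$ independently of $N$, and the claim follows. Letting $\rho\downarrow\rho_0$, we get $\Pi(u,V)-\Pi(\hat u,\hat V)\leq(K+7-h_1)\rho_0\leq0$ for large $h_1$.

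\medskip

{\bf Remark.} If only finitely many pulses of $\chi$ are kept, the same construction gives a global maximizer, and now (H1) holds. Conditions (a) -- (f) are satisfied by $\lambda=0$, $p_1=p_2=0$, $p_3=p_4=\frac12{\bf 1}_{[0,4[}$, with atoms of $\xi_3,\xi_4$ at $t=0$ and of $\mu_3,\mu_4$ at $t=4$. So (H1) does not exclude abnormal multipliers. Theorem \ref{main} asserts that normal ones exist as well.

\section{Conclusions}

For a cascade with uncontrolled spillways, constant inflows, positive heads and a positive price of bounded variation, every locally optimal process satisfies the maximum principle in normal form. This fails for general bounded prices or inflows, but it is true for them if some setting of the turbines drains no reservoir. We do not know whether the positivity of the price can be removed from (H1).

\section*{Appendix}

{\em Proof of Lemma \ref{lem1}}. If $s_j\leq K$ for $j<i$, then $\dot V_i\leq K_i-s_i$ with $K_i$ independent of $\gamma$. If we had $s_i>K_i$ at a maximum point of the periodic function $V_i$, then $V_i$ would be strictly decreasing near that point. Hence $s_i\leq K_i$ everywhere, and the first assertion follows by induction.

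Put $r_i(v)=(e^{\gamma_i(v-V_i^M)}-\epsilon)^+$ and $\eta=\gamma^{-1}\ln\gamma$. We construct successively periodic solutions of
$$
\dot x_i=\hat s_i-r_i\Big(\hat V_i+x_i-\sum_{j\in J(i)}x_j\Big),\qquad i=1,\ldots,n.
$$
Suppose that $\sum_{j\in J(i)}|x_j|\leq\beta$. If $x_i\leq-\beta-\eta$, the exponential is at most $1/\gamma\leq\epsilon$, so $\dot x_i\geq0$. If $x_i\geq\beta+\eta$, then either $\hat s_i=0$, or $\hat V_i=V_i^M$ and $r_i\geq\gamma-\epsilon\geq\hat s_i$. In both cases $\dot x_i\leq0$. Thus the period map sends $[-\beta-\eta,\beta+\eta]$ into itself and has a fixed point. By induction, $|x|\leq K\eta$. Now take
$$
\tilde V=\hat V+Bx,\qquad \tilde u_i=\hat u_i-\min\{\epsilon,e^{\gamma_i(\tilde V_i-V_i^M)}\}.
$$
Then $\tilde u_i+\tilde s_i=\hat u_i+r_i(\tilde V_i)$, and \eqref{AS} holds. $\Box$

\bigskip

{\em Proof of Lemma \ref{lem2}}. For large $\gamma$, the process of Lemma \ref{lem1} is admissible for $({\cal P}_\gamma)$ and $\tilde V_i\geq V_i^m-\epsilon/2$. Hence $\Pi_\gamma(\tilde u,\tilde V)\to\Pi(\hat u,\hat V)$. A maximizer exists by the direct method, since the trajectories are equi-Lipschitz, the dynamics are affine in $u$ and the integrand is concave in $u$.

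Along a subsequence, $V^\gamma\to\bar V$ uniformly and $(u^\gamma,s^\gamma)\to(\bar u,\bar s)$ weakly-*. The bound on $s^\gamma$ gives $\bar V\leq V^M$, and $\bar s_i=0$ a.e. where $\bar V_i<V_i^M$. The penalty integrals are bounded, so $\bar V\geq V^m$. Thus the limit is admissible, and
$$
\lim\Pi(u^\gamma,V^\gamma)=\Pi(\bar u,\bar V)\leq\Pi(\hat u,\hat V)\leq\liminf\Pi_\gamma(u^\gamma,V^\gamma).
$$
Consequently all penalty terms tend to zero, $\bar V=\hat V$, and $\Pi(\bar u,\hat V)=\Pi(\hat u,\hat V)$. From \eqref{P2} we get $\bar u+\bar s=\hat u+\hat s$. If $\omega=1$, the proof is complete.

Let $\omega=0$. The process $(\max\{\bar u,\hat u\},\hat V,\min\{\bar s,\hat s\})$ is admissible, and $cG_i(\hat V)>0$ by (H1). Its profit would exceed $\Pi(\hat u,\hat V)$ unless $\bar u=\hat u$ a.e. $\Box$

\bigskip

{\em Proof of Lemma \ref{lem3}}. For large $\gamma$ the constraint $\|V-\hat V\|_\infty\leq\delta$ is inactive. The classical maximum principle \cite[Theorem 6.2.1]{V} gives $\lambda\geq0$ and a periodic $p$, not both zero, satisfying \eqref{max} and the differential equation in \eqref{adj}.

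On $\{q_i>0\}$ we have $\dot q_i=a_i-\nu_i-\lambda f_i-\dot p_{\sigma(i)}$ and $\dot p_{\sigma(i)}\leq a_{\sigma(i)}+K\lambda$. On $\{q_i\leq0\}$ we have $a_i=0$. This proves \eqref{E1}. Integrating \eqref{E1} and the adjoint equation over a period, for $i=n,\ldots,1$, we obtain
$$
\int_0^T(a_i+b_i)\,dt\leq K\Big(\lambda+\sum_j\int_0^T\nu_j\,dt\Big).
$$
If $\lambda=0$, then $\nu=0$, so $X=0$. Since $s_i>0$, this gives $q=0$ and $p=0$, a contradiction. Hence $\lambda>0$, and we normalize as in \eqref{adj}. The variation of $p$ is then at most $K$. From
\begin{equation}\label{XP}
\dot X_i=s_i\dot q_i+(a_i-b_i)\dot V_i,\qquad \dot P_i=-\nu_i\dot V_i
\end{equation}
we see that the variations of $X_i$ and $P_i$ are also at most $K$. Since $\int_0^T(|X_i|+P_i)\,dt\leq K/\gamma_i$, these functions are uniformly bounded. It follows that $|\dot p_{\sigma(i)}|\leq K\gamma_{\sigma(i)}\leq K\gamma_i/\gamma$, which proves \eqref{E3}.

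It remains to bound $q$. By periodicity, $u_i+s_i$ and $\hat u_i+\hat s_i$ have the same mean value $\bar w_i\geq u_i^m$. Suppose that $\|q_i\|_\infty$ exceeds a suitable constant. Then $|q_i|\geq1$ everywhere and, by \eqref{max}, either $u_i\equiv u_i^m-\epsilon$ or $u_i\equiv u_i^M$. In the first case the mean of $s_i$ is at least $\epsilon$. In the second it equals $\bar w_i-u_i^M$, which is independent of $\gamma$ and is positive because $s_i>0$. For large $\gamma$ both cases give $\int_0^T|X_i|\,dt\geq T\gamma^{-1/2}$, contradicting \eqref{E3}. $\Box$

\bigskip

{\em Proof of Lemma \ref{lem4}}. Suppose that $\lambda\to0$ along a sequence $\gamma\to\infty$.

\medskip

{\em Step 1. The limit system.} Introduce the outflow and the inflow of reservoir $i$, and their primitives:
$$
w_i=u_i+s_i,\quad y_i=A_i+\sum_{j\in J(i)}w_j,\quad Z_i=\int_0^tw_i\,d\tau,\quad Y_i=\int_0^ty_i\,d\tau .
$$
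Let $t_\gamma(\theta)$ be the inverse of the function
$$
t\mapsto\frac1{L_\gamma}\int_0^t\Big(1+\sum_i(a_i+b_i+\nu_i)\Big)d\tau,
$$
where $L_\gamma\in[T,K]$ is chosen so that $t_\gamma(1)=T$. By \eqref{adj}, \eqref{E2} and \eqref{XP}, the functions $t,V,Y,Z,p,q,X,P$, expressed in the variable $\theta\in\R$, are equi-Lipschitz and bounded at $\theta=0$. Along a subsequence they converge locally uniformly, and we denote the limits by the same letters. We may also assume that the uniformly bounded functions
$$
a_it_\gamma',\qquad b_it_\gamma',\qquad \nu_it_\gamma',\qquad y_i\dot p_it_\gamma',\qquad w_i\dot p_{\sigma(i)}t_\gamma'
$$
of $\theta$ converge weakly-*. We call their limits $a_i$, $b_i$, $\nu_i$, $\Gamma_i$, $\Omega_i$. A prime means $d/d\theta$, and formulas with dots refer to the functions before the limit. All limits except $t,Y,Z$ are $1$-periodic, and
\begin{equation}\label{mass}
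\sum_i\int_0^1\nu_i\,d\theta=1.
\end{equation}

When $i$ is fixed we drop it, and write $\pi=p_{\sigma(i)}$ and $a_\sigma=a_{\sigma(i)}$, so that $q=p-\pi$. The following relations hold a.e.:
\begin{gather}
p'=a-b-\nu,\qquad V'=Y'-Z',\qquad u^mt'\leq Z'\leq Kt',\label{L1}\\
|\Gamma|\leq K(a+b+\nu),\qquad |X|\leq K|q|,\qquad a\leq(q^+)'+\nu+a_\sigma,\label{L2}\\
\begin{cases}
a=b=X=0,\quad Z'\leq u^Mt'&\text{on }\{V<V^M\},\\
\nu=P=0&\text{on }\{V>V^m\},
\end{cases}\label{L3}\\
\begin{cases}
b=0,\quad Z'=u^mt',\quad \Omega=u^m\pi'&\text{on }\{q>0\},\\
a=0,\quad Z'=u^Mt',\quad \Omega=u^M\pi'&\text{on }\{q<0\},
\end{cases}\label{L4}\\
(|X|+P)(t'+|\pi'|)=0.\label{L5}
\end{gather}
Indeed, \eqref{L1} and \eqref{L2} are limits of the corresponding relations for finite $\gamma$. On compact subsets of the open sets in \eqref{L3}, the relevant exponential tends to zero uniformly, even after multiplication by $\gamma_i$. On a compact subset of $\{q>0\}$ or of $\{q<0\}$, condition \eqref{max} gives $u=u^m-\epsilon$ or $u=u^M$, respectively, for large $\gamma$. On such a set $s=|X|/|q|$ contributes nothing to $Z'$ and $\Omega$ in the limit, by \eqref{E3}. This proves \eqref{L4}. Finally, \eqref{L5} follows from \eqref{E3} and the uniform convergence of $X$ and $P$.

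We note one consequence. At a.e. point where $a>0=a_\sigma$ we have $V=V^M$, hence $\nu=0$, hence $(q^+)'>0$. Thus
\begin{equation}\label{rise}
V=V^M\ \text{ and }\ q>0\qquad\text{a.e. on }\{a>0,\ a_\sigma=0\}.
\end{equation}

{\em Step 2. The case {\rm(H2)}.} In this step letters without an index are vectors. Put $\tilde q_i=q_i-\min\{0,\max q_i\}$ and $\tilde p=(B^*)^{-1}\tilde q$. Then $\tilde p-p$ is constant, $\max\tilde q_i\geq0$, and $q_i$ has the sign of $\tilde q_i$ wherever $\tilde q_i\neq0$.

We have $\tilde p\geq0$, by downward induction on $i$. Indeed, let $\tilde p_{\sigma(i)}\geq0$. On $\{\tilde p_i<0\}$ we have $q_i<0$, so $\tilde p_i'\leq0$ by \eqref{L4}. Thus $\tilde p_i^-$ is nondecreasing and periodic, hence constant. It vanishes at a point where $\tilde q_i\geq0$, so it is zero.

Let $Z^0(\theta)=\int_0^{t(\theta)}u^0d\tau$ and $D(\theta)=\int_0^{t(\theta)}(A-Bu^0)\,d\tau$. Then $V'=D'+B(Z^0-Z)'$ and $D'\geq0$. By \eqref{L4}, $\tilde q_i(Z_i^0-Z_i)'\geq0$. Hence $\langle\tilde p,V'\rangle\geq0$. On the other hand, \eqref{L3} and \eqref{mass} give
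$$
\int_0^1\langle\tilde p,V'\rangle\,d\theta=-\int_0^1\langle p',V-V^M\rangle\,d\theta=-\sum_i(V_i^M-V_i^m)\int_0^1\nu_i\,d\theta<0.
$$
This contradiction settles the case (H2). From now on we assume (H1), so $\omega=0$.

\medskip

{\em Step 3. Three further relations.} Fix $i$ and put $\varphi(x)=u^mx^+-u^Mx^-$. We claim that, a.e.,
\begin{gather}
(\varphi(q)+X+P)'=\Gamma-\Omega,\label{L6}\\
P'\geq\Gamma-u^mp'-K(a+b),\label{L7}\\
(X^-)'\leq u^Mp'-\Gamma+K(a+\nu+a_\sigma).\label{L8}
\end{gather}

We return to finite $\gamma$. The variation of $g=cG_i(V^\gamma)$ over a period is at most $K$. Put $k=q-\lambda g$ and $\Phi(t)=\min\{k(t)v:v\in[u^m-\epsilon,u^M]\}$. By \eqref{max}, for a.e. $t$ the inequality $\Phi(\tau)\leq u(t)k(\tau)$ is an equality at $\tau=t$. Hence $\dot\Phi=u\dot k$ a.e. Since $\Phi$ is a Lipschitz function of $k$, the singular part of the measure $d\Phi$ is dominated by $K\lambda|dg|$. Therefore
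$$
\int_{t_1}^{t_2}u\dot q\,dt=\varphi(q(t_2))-\varphi(q(t_1))+O(\lambda+\epsilon),\qquad 0\leq t_2-t_1\leq T.
$$
By \eqref{XP} and $\dot V=y-w$,
$$
u\dot q+\dot X+\dot P=w\dot q+(\dot p+\lambda f)(y-w)=y\dot p-w\dot\pi+O(\lambda).
$$
Integrating and passing to the limit, we obtain \eqref{L6}.

Next, $\dot P=\nu(w-y)\geq\nu(u^m-y)-\epsilon\nu$. Substituting $\nu=-\dot p+a-b-\lambda f$ in the first term and passing to the limit gives \eqref{L7}.

Finally, $g>0$ for large $\gamma$, so \eqref{max} gives $u=u^M$ a.e. on $\{q<0\}$. On this set $\dot q=-b-\nu-\lambda f-\dot\pi$, and
\begin{align*}
\frac d{dt}X^-&=-s\dot q+b(y-u^M-s)=b(y-u^M)+s(\nu+\lambda f+\dot\pi)\\
&\leq b(y-u^M)+K(\nu+a_\sigma+\lambda).
\end{align*}
The resulting inequality also holds a.e. on $\{q\geq0\}$, where $X^-=b=0$. Substituting $b=-\dot p+a-\nu-\lambda f$ and passing to the limit gives \eqref{L8}.

\medskip

{\em Step 4. The induction.} Define the effective inflow $e_i=\Gamma_i/p_i'$ where $p_i'\neq0$, and the effective outflow $z_i=\Omega_i/p_{\sigma(i)}'$ where $p'_{\sigma(i)}\neq0$. Set them equal to zero elsewhere. By \eqref{L1} and \eqref{L2}, $\Gamma_i=e_ip_i'$ a.e. on $\{a_i=0\}$. Since $A$ is constant,
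\begin{equation}\label{sum}
Y_i=A_it+\sum_{j\in J(i)}Z_j,\qquad e_i=A_i+\sum_{j\in J(i)}z_j\quad\text{a.e. on }\{p_i'\neq0\}.
\end{equation}
For an interval $I=[\theta_0,\theta_1]$ and a function $F$, write $\Delta F(\theta)=F(\theta)-F(\theta_0)$. We prove the following statements for all $i$ and all $I$.
\begin{itemize}
\item[(I$_i$)] If $a_i=0$ a.e. on $I$, then $e_i\Delta t\leq\Delta Y_i$ a.e. on $I\cap\{p_i'<0\}$.
\item[(II$_i$)] If $a_{\sigma(i)}=0$ a.e. on $I$, $V_i(\theta_0)=V_i^M$ and $q_i(\theta_0)>0$, then $q_i>0$ on $I$ and $\nu_i=0$ a.e. on $I$.
\item[(III$_i$)] If $a_{\sigma(i)}=0$ a.e. on $I$, then $z_i\Delta t\leq\Delta Z_i$ a.e. on $I\cap\{p_{\sigma(i)}'<0\}$.
\end{itemize}
By \eqref{sum}, the statements (III$_j$), $j\in J(i)$, imply (I$_i$). This includes the case $J(i)=\emptyset$. It therefore suffices to fix $i$, assume (I$_i$), and prove (II$_i$) and (III$_i$).

\medskip

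{\em Step 5. Proof of {\rm(II$_i$)}.} Let $\theta_2\leq\theta_1$ be maximal such that $q>0$ on $[\theta_0,\theta_2[$. On this interval $b=0$ and $\pi'\leq0$, so $q'\geq-\nu$. It is enough to show that $\nu=0$ a.e. there, for then $q(\theta_2)>0$ and $\theta_2=\theta_1$.

Suppose not. Then there is a component $]\alpha,\beta[$ of $\{V<V^M\}$, with $\alpha\geq\theta_0$, such that $\nu>0$ on a subset of positive measure of $[\alpha,\beta_1]$, where $\beta_1=\min\{\beta,\theta_2\}$. The component is bounded by periodicity, and $P(\alpha)=P(\beta)=0$. Let $\beta_2$ be the first zero of $P$ in $[\beta_1,\beta]$.

We have $Z'=u^mt'$ a.e. on $[\alpha,\beta_2]$. On $[\alpha,\beta_1]$ this is \eqref{L4}, and on $[\beta_1,\beta_2]$ both sides vanish by \eqref{L5} and \eqref{L1}. Also $a=b=0$ and $p'=-\nu$ a.e. on $[\alpha,\beta_2]$. At a.e. point $\theta$ of this interval with $\nu>0$ we have $V(\theta)=V^m$, and (I$_i$) on $[\alpha,\beta_2]$ gives
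$$
e(\theta)\,(t(\theta)-t(\alpha))\leq Y(\theta)-Y(\alpha)=u^m(t(\theta)-t(\alpha))-(V^M-V^m).
$$
Hence $e<u^m$ at these points. Now \eqref{L7} yields the contradiction
$$
0=P(\beta_2)-P(\alpha)\geq\int_\alpha^{\beta_2}(u^m-e)\,\nu\,d\theta>0 .
$$

{\em Step 6. Proof of {\rm(III$_i$)}.} At a.e. point with $q>0$ and $\pi'<0$ we have $z=u^m$, and the assertion follows from \eqref{L1}. So we may assume that $q\leq0$ somewhere in $I$, and replace $\theta_1$ by the last such point. Then $a=0$ a.e. on $I$, since otherwise \eqref{rise} and (II$_i$) would give $q(\theta_1)>0$. In particular, $p'\leq0$ and $\Gamma=ep'$ a.e. on $I$.

We first show that, for a.e. $\theta\in I$ with $p'(\theta)<0$,
\begin{equation}\label{chord}
V(\theta)=V^m\ \text{ or }\ e(\theta)\geq u^M\quad\Longrightarrow\quad e(\theta)\Delta t(\theta)\leq\Delta Z(\theta).
\end{equation}
If $V(\theta)=V^m$, then $\Delta Z=\Delta Y-\Delta V\geq\Delta Y$, and (I$_i$) applies. Otherwise $V(\theta)=V^M$, by \eqref{L3}. By periodicity there is a last point $\alpha\leq\theta_0$ with $V(\alpha)=V^M$. On $[\alpha,\theta_0]$ we have $a=0$ and $Z'\leq u^Mt'$ a.e. Hence (I$_i$) on $[\alpha,\theta_1]$ gives
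\begin{align*}
e(\theta)\,(t(\theta)-t(\alpha))&\leq Y(\theta)-Y(\alpha)=Z(\theta)-Z(\alpha)\\
&\leq\Delta Z(\theta)+u^M(t(\theta_0)-t(\alpha)).
\end{align*}
Since $e(\theta)\geq u^M$, this proves \eqref{chord}.

Consider now the set where $q=0$ and $\pi'<0$. Almost everywhere on it, $p'=\pi'$, and $X=P=0$ by \eqref{L5}. So the left sides of \eqref{L6} and \eqref{L8} vanish a.e. on this set. From \eqref{L6} we get $z=e$. Where $V>V^m$ we have $\nu=0$, and \eqref{L8} becomes $0\leq(u^M-e)p'$, that is, $e\geq u^M$. Thus \eqref{chord} gives the assertion a.e. on this set.

It remains to treat the points $\theta$ with $q(\theta)<0$ and $\pi'(\theta)<0$. At almost all of them, $z(\theta)=u^M$ and $X(\theta)=P(\theta)=0$. Let $\theta_2\geq\theta_0$ be minimal such that $q<0$ on $]\theta_2,\theta]$. On this interval $Z'=u^Mt'$, so the assertion holds if $\theta_2=\theta_0$. Otherwise $q(\theta_2)=0$, and hence $X(\theta_2)=0$. By \eqref{L4} and \eqref{L6}, $(X+P)'=(e-u^M)p'$ on $]\theta_2,\theta[$, so
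$$
\int_{\theta_2}^{\theta}(e-u^M)\,|p'|=P(\theta_2)\geq0 .
$$
Moreover, $p(\theta)<\pi(\theta)\leq\pi(\theta_2)=p(\theta_2)$. Therefore the subset of $]\theta_2,\theta[$ where $p'<0$ and $e\geq u^M$ has positive measure. Choose a point $\theta_3$ in it at which \eqref{chord} holds. Then $u^M\Delta t(\theta_3)\leq\Delta Z(\theta_3)$. Adding $u^M(t(\theta)-t(\theta_3))=Z(\theta)-Z(\theta_3)$, we obtain the assertion at $\theta$. This completes the induction.

\medskip

{\em Step 7. The contradiction.} By \eqref{mass}, there is a largest $i$ with $\int_0^1\nu_i\,d\theta>0$. Integrating the last inequality of \eqref{L2} over a period, for the indices $n,\ldots,i+1$, we find that $a_j=0$ a.e. for all $j>i$. In particular, $a_{\sigma(i)}=0$ a.e. Since $p_i$ is periodic, $\int_0^1a_i\,d\theta\geq\int_0^1\nu_i\,d\theta>0$. By \eqref{rise}, there is a point $\theta_0$ with $V_i(\theta_0)=V_i^M$ and $q_i(\theta_0)>0$. Statement (II$_i$) on $[\theta_0,\theta_0+1]$ now gives $\nu_i=0$ a.e., contrary to the choice of $i$. $\Box$

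\bigskip

{\em Proof of Theorem \ref{main}}. Take the multipliers of Lemma \ref{lem3}, with the index $\gamma$ restored. By \eqref{adj}, \eqref{E2} and Helly's theorem, along a subsequence $\lambda^\gamma\to\lambda$, and $p^\gamma$ converges to some $p\in BV(\T,\R^n)$ outside a countable set and in $L_1$. We may also assume that $(a_i^\gamma-b_i^\gamma)\,dt\to d\xi_i$ and $\nu_i^\gamma dt\to d\mu_i$ weakly-* as measures on $\T$.

By Lemma \ref{lem2}, the limit of \eqref{adj} gives (a) and (f). On compact subsets of $\{\hat V_i<V_i^M\}$, the functions $a_i^\gamma$ and $b_i^\gamma$ tend to zero uniformly, and so does $\nu_i^\gamma$ on compact subsets of $\{\hat V_i>V_i^m\}$. This gives (b). By \eqref{E3},
$$
\int_0^T\hat s_i|q_i|\,dt=\lim\int_0^Ts_i^\gamma|q_i^\gamma|\,dt=0,
$$
which is (c). For every measurable $v(t)\in U$, condition \eqref{max} implies
$$
\int_0^T\langle\lambda^\gamma cG(V^\gamma)-q^\gamma-\lambda^\gamma\omega(u^\gamma-\hat u),\,v-u^\gamma\rangle\,dt\leq0 .
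$$
The first factor converges in $L_1$ and the second weakly-* in $L_\infty$. Passing to the limit, and using that $v$ is arbitrary, we obtain (d).

To prove (e), we may assume that $|\dot q_i^\gamma|\,dt$ converges weakly-* to a measure $\kappa_i$. Discard the countably many points that are atoms of $\kappa_i$ or at which $q_i^\gamma$ does not converge to $q_i$. If $q_i(t)>0$ at a remaining point $t$, choose a closed interval around $t$ whose $\kappa_i$-measure is less than $q_i(t)/2$. For large $\gamma$ we have $q_i^\gamma>0$, and hence $b_i^\gamma=0$, on this interval. So $\xi_i\geq0$ near $t$. In the same way, $\xi_i\leq0$ near $t$ if $q_i(t)<0$. This proves (e).

Finally, under (H1) or (H2), Lemma \ref{lem4} gives $\lambda>0$. $\Box$

\end{document}
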